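\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\ol}{\overline}

\title{\LARGE \bf
A Short Proof of a Funnel-based Reachability Theorem\\
for Systems Learned by Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the reachability theorem of Gorantla et al.\ for a fully actuated control-affine system whose drift is learned by Gaussian processes. We keep their controller and compare each state coordinate with the wall of a narrower funnel. The drift and its model need only be continuous on a compact state space, and no Lyapunov function or statistical error bound is used. Trajectories that remain in the state space, as the original proof presupposes, reach the goal for every data set, which raises the original probability $(1-\varepsilon)^n$ to one. We also give conditions under which trajectories do remain there, and check them on the original example.
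\end{abstract}

\section{INTRODUCTION}

Guarantees for a controller built on a learned model are usually proved in two stages. One shows that the model is accurate with high probability, and then that the controller works whenever the model is accurate.

Gorantla, Chatrola, Bhagiya, Saoud, and Jagtap \cite[Theorem 4.1]{source} follow this route for reachability. They combine a Gaussian process (GP) model with a funnel feedback and show that an $n$-dimensional fully actuated system reaches its goal with probability at least $(1-\varepsilon)^n$. Their accuracy bound is taken from \cite{jpz} and rests on the martingale concentration argument of \cite[Theorem 6]{srinivas}. Their second stage derives the dynamics of a logarithmically transformed error and applies a Lyapunov function to it. We know of no later proof for this controller.

That a funnel feedback can overcome a bounded unknown drift is the basic principle of funnel control \cite{irs} and of approximation-free prescribed performance control \cite{br} (see \cite{survey} for a survey). Das and Jagtap \cite{das} apply it to reachability with a different controller and a Lyapunov analysis. The argument closest to ours is that of Lanza et al.\ \cite[Corollary 1]{lanza}. For another, continuous, feedback they confine the error to a rescaled funnel by integrating the derivative of its squared normalized length from a last crossing time. We borrow the rescaled funnel and the crossing argument from this literature.

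Our observation is that, for the controller of \cite{source}, one scalar inequality in the original coordinates replaces both stages. Near the funnel wall, the logarithmic term of the controller exceeds the model error, whatever its size, and the linear term moves the state inward at least as fast as the wall moves. Hence every trajectory that remains in the state space reaches the goal, for every data set and by an explicit time. The proof in \cite{source} takes for granted that trajectories exist and remain in the state space. We show in addition that this always holds if the state space contains the initial funnel. If the state space is a box and the kernels and sample locations are fixed in advance, it holds with probability at least $(1-\varepsilon)^n$. Only this last supplement uses a GP error bound, and we prove that bound in full.

Section~\ref{problem} fixes the setting and Section~\ref{gpm} describes the learned model. Section~\ref{main} contains the theorem and its proof. Section~\ref{case} applies it to the example of \cite{source}.

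\section{PROBLEM FORMULATION}\label{problem}

\subsection{Notations}
The index $i$ ranges over $\{1,\ldots,n\}$. A box is a product of compact intervals. The interior and boundary of a set $X$ are $\text{Int}(X)$ and $\partial X$. For a nonempty bounded set $X_a\subset\R^n$, the smallest closed interval containing its $i$th projection is $[\underline X_{ai},\ol X_{ai}]$. We write $\bm I_N$ for the identity matrix, $\mathcal N(m,C)$ for the Gaussian distribution, and $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS) of a kernel $k$.

\subsection{Problem Formulation}
As in \cite{source}, the system $\mathcal S$ is
\begin{align}\label{sys}
\dot x=f(x)+g(x)u,\qquad x\in X,
\end{align}
on a compact state space $X\subset\R^n$. The drift $f:X\to\R^n$ is unknown. The map $g:X\to\R^{n\times m}$ is known, and the system is fully actuated: $g(x)g(x)^T$ is positive definite on $X$.

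\begin{assumption}\label{A1}
Each $f_i$ belongs to the RKHS of a continuous kernel $k_i$ on $X$.
\end{assumption}

\begin{assumption}\label{A2}
The data are $y^{(j)}=f(x^{(j)})+w^{(j)}$ at points $x^{(1)},\ldots,x^{(N)}\in X$, $N\geq1$, with independent noises $w^{(j)}\sim\mathcal N(0,\sigma_f^2\bm I_n)$, $\sigma_f>0$.\footnote{For noise-free data the information gain in \eqref{beta} is infinite. Theorem~\ref{thm} does not use Assumption~\ref{A2} and applies with any finite gains.}
\end{assumption}

\begin{problem}\label{prob}
Given an initial set $X_a\subseteq X$, a goal set $X_b\subseteq X$, and $\varepsilon\in(0,1)$, show that with probability at least $(1-\varepsilon)^n$ the controller of \cite{source} brings all trajectories of \eqref{sys} from $X_a$ to $X_b$ in finite time.
\end{problem}

\section{GAUSSIAN PROCESS APPROXIMATION}\label{gpm}
The GP posterior for $f_i$ has mean and variance
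\begin{align}
\mu_i(x)&=\ol k_i(x)^T(K_i+\sigma_f^2\bm I_N)^{-1}y_i,\label{mean}\\
\sigma_i^2(x)&=k_i(x,x)-\ol k_i(x)^T(K_i+\sigma_f^2\bm I_N)^{-1}\ol k_i(x),\label{var}
\end{align}
where $K_i=[k_i(x^{(j)},x^{(l)})]_{j,l}$, $\ol k_i(x)=[k_i(x^{(j)},x)]_j$, and $y_i=[y_i^{(j)}]_j$. The controller of \cite{source} uses the gains
\begin{align}\label{beta}
\beta_i=\sqrt{2\|f_i\|_{k_i}^2+300\gamma_iL^3},\qquad L=\ln\frac{N+1}{\varepsilon}.
\end{align}
Here the information gain $\gamma_i$ is the maximum of $\frac12\ln\det(\bm I_N+\sigma_f^{-2}K_i)$ over all choices of $N$ sample points.

The functions $\mu_i$ and $\sigma_i$ are continuous because $k_i$ is. So is $f_i$, since $|f_i(x)-f_i(x')|\leq\|f_i\|_{k_i}\|k_i(\cdot,x)-k_i(\cdot,x')\|_{k_i}$. By compactness, for every data set there is a finite $M\geq0$ with
\begin{align}\label{M}
|f_i(x)-\mu_i(x)|\leq\beta_i\sigma_i(x)+M\quad\text{for all $i$ and $x\in X$}.
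\end{align}
This is all that the main theorem needs from the model.

The next proposition is used only for the supplement in Corollary~\ref{cor}(iii), and can be skipped otherwise. It is the bound quoted in \cite[Proposition 3.1]{source}. Its proof uses the standard splitting of the error into bias and noise \cite{ay,cg,fst}.

\begin{proposition}\label{gp}
Let Assumptions \ref{A1} and \ref{A2} hold, with kernels and sample locations fixed in advance, and let $\beta_i$ be given by \eqref{beta}. With probability at least $(1-\varepsilon)^n$, inequality \eqref{M} holds with $M=0$.
\end{proposition}
\begin{proof}
Different coordinates have independent noises, so it suffices to obtain probability $1-\varepsilon$ for one coordinate, whose index we drop. Put $k_x=k(\cdot,x)$ and define $Ah=\sigma_f^{-1}[h(x^{(j)})]_j$ for $h$ in the RKHS. Then $G:=AA^*=\sigma_f^{-2}K$ and $y/\sigma_f=Af+z$ with $z\sim\mathcal N(0,\bm I_N)$. The operator $P=(I+A^*A)^{-1}$ satisfies $0\leq P\leq I$, $PA^*=A^*(\bm I_N+G)^{-1}$, and $P=I-PA^*A$. Thus \eqref{mean} and \eqref{var} give
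\begin{align*}
f-\mu=P(f-A^*z),\qquad\sigma^2(x)=\langle k_x,Pk_x\rangle.
\end{align*}
By the Cauchy--Schwarz inequality, for all $x\in X$,
\begin{align*}
|f(x)-\mu(x)|^2&\leq\sigma^2(x)\,\|P^{1/2}(f-A^*z)\|_k^2\\
&\leq\sigma^2(x)\,(2\|f\|_k^2+2Q),
\end{align*}
where $Q=z^TG(\bm I_N+G)^{-1}z$. Let $\lambda_j$ be the eigenvalues of $G$, and let $\zeta_j\sim\mathcal N(0,1)$ be the coordinates of $z$ in an orthonormal eigenbasis. Since $\lambda/(1+\lambda)\leq\ln(1+\lambda)$,
\begin{align*}
Q=\sum_j\frac{\lambda_j}{1+\lambda_j}\zeta_j^2\leq2\gamma\max_j\zeta_j^2.
\end{align*}
A union bound gives $\mathbb P\{\max_j\zeta_j^2>4L\}\leq2N\e^{-2L}\leq\varepsilon$. Outside this event $2Q\leq16\gamma L\leq300\gamma L^3$, because $L\geq\ln2$.
\end{proof}

\section{REACHABILITY USING FUNNEL-BASED CONTROL}\label{main}

We first recall the design of \cite[Theorem 4.1]{source}. Let $\Xi_i=[\underline X_{ai},\ol X_{ai}]\cap[\underline X_{bi},\ol X_{bi}]$. If $\Xi_i\neq\emptyset$, put $[p_i,q_i]=[\underline X_{ai},\ol X_{ai}]$. Otherwise let $[p_i,q_i]$ be the smallest interval containing both $[\underline X_{ai},\ol X_{ai}]$ and $[\underline X_{bi},\ol X_{bi}]$. Choose $\eta\in\text{Int}(X_b)$ with $\eta_i\in\Xi_i$ whenever $\Xi_i\neq\emptyset$, and set
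\begin{gather*}
\rho_{i0}=\max\{\eta_i-p_i,\,q_i-\eta_i\},\\
c_i=\frac{\eta_i-p_i}{\rho_{i0}},\qquad d_i=\frac{q_i-\eta_i}{\rho_{i0}}.
\end{gather*}
Then the first inclusion below holds, and the constants $\rho_{i\infty}>0$ are chosen to satisfy the second:
\begin{gather}
X_a\subseteq H:=\prod_i[p_i,q_i]=\eta+\prod_i[-c_i\rho_{i0},d_i\rho_{i0}],\label{start}\\
\eta+\prod_i[-c_i\rho_{i\infty},d_i\rho_{i\infty}]\subseteq X_b.\label{goal}
\end{gather}
For rates $\epsilon_i>0$, let $\ol\epsilon=\max_i\epsilon_i$ and $\rho_i(t)=\rho_{i0}\e^{-\epsilon_it}+\rho_{i\infty}$. Note that $\dot\rho_i\geq-\ol\epsilon\rho_i$. On the open funnel
\begin{align*}
\mathcal F(t)=\eta+\prod_i\big(-c_i\rho_i(t),d_i\rho_i(t)\big)
\end{align*}
the control law is $u=-g(x)^T(g(x)g(x)^T)^{-1}v$, where
\begin{gather}
v_i=\mu_i(x)+s_i\beta_i\sigma_i(x)+\xi_i+\ol\epsilon(x_i-\eta_i),\label{contr}\\
\xi_i=\ln\frac{1+\hat x_i/c_i}{1-\hat x_i/d_i},\qquad
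\hat x_i=\frac{x_i-\eta_i}{\rho_i(t)},\label{xi}
\end{gather}
and $s_i=\mathsf{sign}(x_i-\eta_i)$. The sign term acts coordinatewise, as it does in the proof in \cite{source}. The law is defined only if $c_i,d_i>0$, so $p_i<\eta_i<q_i$ is understood. The closed loop is
\begin{align}\label{loop}
\dot x_i=f_i(x)-\mu_i(x)-s_i\beta_i\sigma_i(x)-\xi_i-\ol\epsilon(x_i-\eta_i).
\end{align}

Because the sign is discontinuous, we allow any $s_i\in[-1,1]$ when $x_i=\eta_i$. A \emph{trajectory} is a locally absolutely continuous curve $x(t)\in X\cap\mathcal F(t)$, on an interval starting at $0$, that satisfies \eqref{loop} almost everywhere. This includes classical solutions and sliding motions. A trajectory is \emph{maximal} if it has no proper extension. By Zorn's lemma every trajectory, including the trivial one on $\{0\}$, extends to a maximal one.

For continuation we use the basic existence theorem for differential inclusions \cite[\S7, Theorem 1]{filippov}: if $F$ is upper semicontinuous with nonempty compact convex values on an open subset of $\R\times\R^n$, then $\dot x\in F(t,x)$ has a local forward solution from every point of that set. The right side of \eqref{loop} has these properties when $f$, $\mu$, and $\sigma$ are continuous.

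\begin{theorem}\label{thm}
Consider $\mathcal S$ under the control law \eqref{contr} with any gains $\beta_i\geq0$. Let $f$, $\mu$, and $\sigma$ be continuous on $X$, as they are for every data set under Assumption~\ref{A1}, and let $M\geq0$ satisfy \eqref{M}. Define
\begin{gather*}
\theta_i=\max\Big\{\frac{\rho_{i0}}{\rho_i(0)},\,1-\e^{-M}\Big\}\in(0,1),\\
B(t)=\eta+\prod_i[-\theta_ic_i\rho_i(t),\theta_id_i\rho_i(t)]\subset\mathcal F(t),\\
t^*=\max\Big\{0,\ \max_i\frac1{\epsilon_i}\ln\frac{\theta_i\rho_{i0}}{(1-\theta_i)\rho_{i\infty}}\Big\}.
\end{gather*}
\begin{itemize}
\item[(a)] Every trajectory from $X_a$ satisfies $x(t)\in B(t)$ for as long as it is defined, and $B(t)\subseteq X_b$ for all $t\geq t^*$.
\item[(b)] Every maximal trajectory from $X_a$ is defined for all $t\geq0$, unless it ends at a point of $\partial X$. This exception does not occur if $B(0)\subseteq X$.
\end{itemize}
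\end{theorem}

\begin{proof}
(a) Fix $i$ and let $b(t)=\theta_id_i\rho_i(t)$. Whenever $x_i-\eta_i>b$, we have $s_i=1$ and, by \eqref{xi}, $\xi_i\geq-\ln(1-\theta_i)\geq M$. At almost all such times, \eqref{M} and \eqref{loop} give
\begin{align}\label{key}
\dot x_i\leq M-\xi_i-\ol\epsilon(x_i-\eta_i)\leq-\ol\epsilon\,b\leq\dot b.
\end{align}
So $x_i-\eta_i-b$ is nonincreasing on every interval where it is positive. It is nonpositive at $t=0$ by \eqref{start}, and therefore it never becomes positive. Reflecting $x_i$ about $\eta_i$ and exchanging $c_i$ with $d_i$ reverses the signs of $s_i$ and $\xi_i$, so the lower bound follows in the same way. Thus $x(t)\in B(t)$. For $t\geq t^*$ we have $\theta_i\rho_i(t)\leq\rho_{i\infty}$, and \eqref{goal} gives $B(t)\subseteq X_b$.

(b) Suppose that a maximal trajectory ends at a time $\tau<\infty$. By (a), each $\xi_i$ is bounded along it, and hence so is $\dot x$. The trajectory is therefore defined at $\tau$, with $x(\tau)\in X\cap B(\tau)\subset\mathcal F(\tau)$. If $x(\tau)$ were in $\text{Int}(X)$, the existence theorem would extend it. Hence $x(\tau)\in\partial X$.

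If $B(0)\subseteq X$, compose $f$, $\mu$, and $\sigma$ with the nearest-point projection onto $B(0)$. This defines \eqref{loop} on the whole funnel and preserves \eqref{M}. The existence theorem now extends $x$ past $\tau$, and \eqref{key} keeps the extension in $B(t)\subseteq B(0)$, where nothing was changed. This contradicts maximality.
\end{proof}

The proof in \cite{source} applies an error bound valid only on $X$ at the point $x(t)$ for all $t\geq0$, and so presupposes that trajectories remain in $X$. Some condition of this kind is unavoidable: if $X$ is the union of two disjoint boxes $X_a$ and $X_b$, no curve in $X$ joins them. Part (i) below solves Problem~\ref{prob} under the same convention. It is \cite[Theorem 4.1]{source} with $(1-\varepsilon)^n$ improved to one. Parts (ii) and (iii) replace the convention by conditions on $X$.

\begin{corollary}\label{cor}
Consider $\mathcal S$ with Assumptions \ref{A1} and \ref{A2}, the GP model \eqref{mean}--\eqref{beta}, and the control law \eqref{contr}. All maximal trajectories from $X_a$ exist for all $t\geq0$, reach $X_b$ in finite time, and stay there:
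\begin{itemize}
\item[(i)] for every data set for which they remain in $X$, in the sense that none of them ends on $\partial X$;
\item[(ii)] for every data set, if $\mathcal F(0)\subseteq X$;
\item[(iii)] with probability at least $(1-\varepsilon)^n$, if the kernels and sample locations are fixed in advance and $H\subseteq X$. The inclusion holds whenever $X$ is a box.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) is immediate from Theorem~\ref{thm}. In (ii), $B(0)\subset\mathcal F(0)\subseteq X$. In (iii), Proposition~\ref{gp} allows $M=0$ with the stated probability, and then $B(0)=H\subseteq X$.
\end{proof}

\begin{remark}
Suppose that the system and the model are also defined outside $X$, with $f$, $\mu$, $\sigma$ continuous and $gg^T$ positive definite, and that the state may leave $X$. Then Theorem~\ref{thm} applies with $X$ enlarged to contain $\mathcal F(0)$, and the goal is reached for every data set, whatever the shape of $X$.
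\end{remark}

\begin{remark}
The sign term is printed in \cite{source} as the scalar $\sum_js_j\beta_j\sigma_j(x)$. If this scalar is added to every coordinate, Theorem~\ref{thm} holds with the same proof and with
$M=\max_{i,\,x\in X}\big(|f_i(x)-\mu_i(x)|+\sum_j\beta_j\sigma_j(x)\big)$.
\end{remark}

\section{CASE STUDY}\label{case}
The example in \cite[Section V]{source} has $g=\bm I_2$ and
\begin{align*}
f(x)=\begin{bmatrix}
x_1+(\cos x_1-1)x_2\\
x_2+\frac12-(1+\e^{-2x_1})^{-1}
\end{bmatrix},
\end{align*}
with $X=[-5,5]^2$, $X_a=[-3,-2]^2$, and $X_b=[1,3]^2$. A Monte Carlo estimate there gives the lower bound $0.9894$ on the probability of reaching the goal.

Here $[p_i,q_i]=[-3,3]$. Since $1<\eta_i<3$, condition \eqref{goal} forces $c_i\rho_{i\infty}<2$ and $d_i\rho_{i\infty}<2$. Every admissible design therefore satisfies
\begin{align*}
\mathcal F(0)=\prod_i(-3-c_i\rho_{i\infty},\,3+d_i\rho_{i\infty})\subset X.
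\end{align*}
As $f$ is continuous, Theorem~\ref{thm} shows that the goal is reached with probability one.

For instance, take $\eta_i=2$ and $\rho_{i\infty}=\epsilon_i=1$. Then $\rho_{i0}=5$ and $t^*=\ln(5\max\{5,\e^M-1\})$. Any model that satisfies \eqref{M} with $M\leq\ln6$ gives $t^*=\ln25<3.3$. With no model at all, that is $\mu=\sigma=0$, one can take $M=15$ and obtain $t^*<16.7$.

\section{CONCLUSION AND FUTURE WORK}
The reachability theorem of \cite{source} follows from the single comparison \eqref{key}. For trajectories that remain in the state space, the accuracy of the learned model affects the bounds on the funnel margin and the reaching time, but not whether the goal is reached. The argument relies on full actuation and on unconstrained inputs. A natural next question is how accurate the model must be when the inputs are limited.

\end{document}
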